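# On the Limits of Computable Relaxations for Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lower bounds for the minimum of a quadratic function with Hessian of rank $k$ over a polytope with $m$ constraints, measuring error relative to the range of the objective. A short argument bounds the error of the relaxation that combines semidefiniteness with RLT constraints by $O(k^{2/3}\log^{1/3}m)$. Our main result is that the exponent $2/3$ is optimal for polynomial-time methods. Assuming the randomized exponential time hypothesis, no polynomial-time lower bound has error $k^{2/3-\epsilon}(\log m)^{O(1)}$, and the same exponent limits the computation of approximate minimizers. The hard instances have dimension much larger than $k$. Finally, we show without any complexity assumption that the error of the relaxation can be $n^{2/3}/(\log n)^{O(1)}$ on polytopes in $\Re^n$ with at most $4n$ constraints.

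**Keywords:** Nonconvex quadratic programming, semidefinite programming, reformulation-linearization technique, hardness of approximation

## 1 Introduction

We study the quadratic program

$$\text{(QP)}\qquad z^*=\min\{f(x):x\in\mathcal F\},\qquad f(x)=x^TQx+c^Tx,$$

where $Q$ is symmetric of rank $k$ and $\mathcal F=\{x\in\Re^n:a_i^Tx\le b_i,\ i=1,\dots,m\}$ is nonempty and bounded. Sign constraints are counted among the $m$ inequalities. Write $\sigma_i(x)=b_i-a_i^Tx$. Combining semidefiniteness with the reformulation-linearization technique (RLT) gives the doubly nonnegative relaxation

$$\begin{array}{lll}\text{(DNN)}\quad z_{\rm DNN}=&\min&Q\bullet X+c^Tx\\&\text{s.t.}&\sigma_i(x)\sigma_j(x)+a_i^T(X-xx^T)a_j\ge0,\quad 1\le i,j\le m,\\&&x\in\mathcal F,\quad X\succeq xx^T.\end{array}$$

Anstreicher [2] proved that this relaxation dominates the αBB and D.C. underestimators built from the linear constraints, however their parameters are chosen; see [17] for further properties. That result leaves open whether some other computable convexification is substantially stronger. We answer this question in the worst case, as a function of the rank.

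Following Vavasis [16], we measure accuracy against the range $\Delta=\max_{\mathcal F}f-z^*$. Call a number $z$ an *$R$-bound* if $z^*-R\Delta\le z\le z^*$. Call $x\in\mathcal F$ an *$R$-solution* if $f(x)-z^*\le(1-1/R)\Delta$. Inscribed ellipsoids give $R$-solutions with $R=O(n^2)$; see [4, 7]. For quadratic forms, semidefinite bounds achieve a constant factor on a box [12] and $O(\log m)$ on a symmetric polytope [11]. Bellare and Rogaway [4] rule out $R$-solutions with $R=2^{(\log n)^\delta}$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. These results do not determine the best exponent in $k$ or in $n$.

In Section 2 we show that $z_{\rm DNN}$ is an $R$-bound with $R=6k^{2/3}(\ln m)^{1/3}$. This is the benchmark for the lower bounds that occupy the rest of the paper.

In Sections 3 and 4 we prove the main result. It assumes the randomized exponential time hypothesis (rETH): for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $2^{\delta\nu}$. Under this hypothesis, neither $R$-bounds nor $R$-solutions with $R=k^{2/3-\epsilon}(\ln m)^{O(1)}$ can be computed in polynomial time. Thus no polynomial-time use of cuts, extended formulations or branching improves on the exponent of DNN in the rank.

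The instances in that proof have $n$ much larger than $k$. In Section 5 we use a different construction to show, unconditionally, that the exponent of DNN in the dimension is also $2/3$, even when $m\le4n$.

**Notation** We write $X\bullet Y$ for the matrix inner product and $e$ for a vector of ones. The Euclidean and spectral norms are denoted $\|\cdot\|$, absolute values of vectors and matrices are entrywise, and $t_+=\max\{t,0\}$. We use the Chernoff bound in the following form: if $Z$ is a sum of independent random variables in $[0,1]$, then

$$\Pr(Z>2\,\mathbb EZ+\tau)\le\exp(-\tau).\tag{1}$$

## 2 An error bound for the DNN relaxation

For $x,y,z\in\mathcal F$ we have

$$|(y-x)^TQ(z-x)|=2\left|f(\tfrac{y+z}2)-f(\tfrac{x+y}2)-f(\tfrac{x+z}2)+f(x)\right|\le4\Delta.\tag{2}$$

We combine this inequality with the random-sign rounding of [11]. Let $R_0=6k^{2/3}(\ln m)^{1/3}$.

**Theorem 1.** *If $(x,X)$ is feasible in* DNN, *then $|Q\bullet X+c^Tx-f(x)|\le R_0\Delta$. In particular, $z_{\rm DNN}$ is an $R_0$-bound.*

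*Proof.* Write $X-xx^T=LL^T$, choosing $L$ so that $B=L^TQL={\rm Diag}(\lambda)$. We must bound $|\sum_j\lambda_j|$, and at most $k$ of the $\lambda_j$ are nonzero.

If $\sigma_i(x)=0$, the RLT constraints make $-LL^Ta_i$ a recession direction of $\mathcal F$, so $L^Ta_i=0$. For the other indices let $v_i=-L^Ta_i/\sigma_i(x)$. Then

$$P=\{u:x+Lu\in\mathcal F\}=\{u:v_i^Tu\ge-1\ \text{for all }i\}.$$

The RLT constraints say that $v_i^Tv_j\ge-1$, so each $v_i$ lies in $P$. By (2), $|u^TBu'|\le\beta=4\Delta$ for $u,u'\in P$. If $\beta=0$ then $B=0$, so assume $\beta>0$.

Let $w=Bv_i$. Since $|w^Tu|\le\beta$ on $P$, Farkas' lemma writes each of $w$ and $-w$ as a nonnegative combination of the $v_j$ with total weight at most $\beta$. The inner product of these two combinations gives $-\|w\|^2\ge-\beta^2$. Hence $\|Bv_i\|\le\beta$.

Let $J$ index either the positive or the negative $\lambda_j$. Put $u_j=\pm\lambda_j$ with independent random signs for $j\in J$, and $u_j=0$ otherwise. Then $\mathbb E\sum_i\exp(-\theta v_i^Tu)\le m\exp(\theta^2\beta^2/2)$. Taking $\gamma=\beta\sqrt{2\ln m}$ and $\theta=\gamma/\beta^2$ shows that $u/\gamma\in P$ for some choice of signs. Therefore

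$$\sum_{j\in J}|\lambda_j|^3=|u^TBu|\le2\beta^3\ln m,$$

and Hölder's inequality gives $\sum_{j\in J}|\lambda_j|\le R_0\Delta$. □

The proof uses (2) only at the points $x+Lv_i$, at the solutions of $2m$ linear programs, and at the rounded points. Apply it to optimal solutions of DNN for $f$ and for $-f$, and list all points at which $f$ is evaluated. If $f$ has range $\Delta'$ on this list, then $\Delta\le(1+2R_0)\Delta'$. The best listed point is therefore a $(1+2R_0)$-solution, up to the accuracy of the semidefinite and eigenvalue computations.

## 3 A family of hard instances

Let $\varphi$ be a formula with $N$ clauses of at most three literals, in which each variable occurs at most three times, and which has at most one satisfying assignment. Under rETH, satisfiability of such formulas cannot be decided in randomized time $2^{o(N)}$. Indeed, rETH implies the same hypothesis for 3-SAT with at most one solution [6]. For every $\delta>0$, the sparsification lemma [8] writes a formula with $\nu$ variables as a disjunction of at most $2^{\delta\nu}$ formulas on the same variables, each with $O(\nu)$ clauses. Replacing repeated variables by cycles of implications then preserves the number of solutions.

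We will encode $\varphi$ in a three-dimensional array and describe the array by its plane sections. The division into blocks is in the spirit of birthday repetition [1], and plane sections of tensor codes were used for local testing in [5].

Fix an integer $K\ge3$, and set

$$T=\lceil N^{2/5}\rceil,\qquad s=N^K,\qquad \eta=2T/s.$$

Let $p$ be a prime with $s^5\le p\le2s^5$. In this section and the next, $N$ is sufficiently large given $K$.

Divide the clauses into $T$ *rows* of at most $\lceil N/T\rceil$ clauses. Assign the variables to $T$ *columns* so that each row and column share at most $T$ occurrences. This can be done greedily: a variable meets at most three rows, and in each row only $O(N/T^2)=o(T)$ columns can hold more than $T-3$ occurrences. Each occurrence now receives its own cell in a $T\times T\times T$ array. We regard arrays $Y$ over $\mathbb F_p$ as trilinear forms.

A *plane* $a$ has a direction in $\{1,2,3\}$ and a vector $\xi_a\in\mathbb F_p^T$. In each direction we take $s$ *ordinary* planes with independent uniform vectors. In directions 1 and 2 we also take $T$ *test* planes, whose vectors are the coordinate vectors.

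A *label* of $a$ is a bilinear form $\alpha$ in the other two directions. An array induces a label by substitution of $\xi_a$. If $b$ has a different direction from $a$, let $\alpha|b$ be the linear form obtained by substituting $\xi_b$ in $\alpha$. Labels $\alpha$ of $a$ and $\beta$ of $b$ are *compatible* if $\alpha|b=\beta|a$. Distinct planes of the same direction impose no condition on each other.

All labels of ordinary planes are admissible. A label of the test plane for a row is admissible if it is a 0–1 matrix, vanishes on unused cells, and satisfies the clauses of that row. A label of the test plane for a column is admissible if it gives the same value to all occurrences of each variable in that column.

Compatible admissible labels of all the test planes are the slices of one array, which encodes a satisfying assignment. There is at most one such array $Y^*$, and we call the labels it induces *true*. If $\varphi$ is unsatisfiable, no label is true. A label compatible with the true labels of all test planes is itself true.

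**Lemma 1.** *With probability $1-o(1)$, every nonzero bilinear form $D$ in any two directions has the following properties, where $b$ and $c$ range over the ordinary planes of those directions.*

1. *Fewer than $2T$ planes $b$ have $D|b=0$, and likewise for $c$.*
2. *At most $4Ts$ pairs have $D(\xi_b,\xi_c)=0$. At most $8T^3$ of these zeros are* exceptional, *meaning that $D|b$ and $D|c$ are both zero or both nonzero.*

*Proof.* The probability that some nonzero linear form vanishes on $2T$ vectors of one direction is at most $3p^T(s/p)^{2T}=o(1)$. The probability that some nonzero bilinear form vanishes on a matching of $2T^2$ pairs is at most $3p^{T^2}(2s^2/p)^{2T^2}=o(1)$. Exclude both events. Part 1 and the bound $4Ts$ follow at once.

Zeros with $D|b=0$ and $D|c=0$ number at most $4T^2$. Zeros with both forms nonzero make up a bipartite graph of degree less than $2T$ with no matching of size $2T^2$. By König's theorem it has at most $4T^3$ edges. □

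A *system of level $d$* assigns to each set of at most $d$ planes a probability distribution on its compatible admissible labelings, with consistent marginals. Let $\mathcal F$ be the polytope of systems of level 6, which is a Sherali–Adams relaxation [14]. We write $Y_a$ for the random label of $a$ and $\rho_a$ for its distribution. Conditioning on the label of one plane leaves a system of level $d-1$.

To define the objective we introduce $4s^3$ *sites*. Each triple $(a,b,c)$ of ordinary planes, one from each direction, is a *shared* site belonging to these three planes. Each ordinary plane also has $s^2$ *private* sites. Let $I_a$ be the set of $2s^2$ sites of $a$. A label $\alpha$ of $a$ has a value $\alpha(i)$ at each $i\in I_a$. This value is $\alpha(\xi_b,\xi_c)$ at a shared site, and is $\alpha$ itself at a private site.

Let $\lambda=(a,\alpha)$ range over the $L=3sp^{T^2}$ labels of ordinary planes. Let $\delta_{\lambda i}$ be the coordinate vector indexed by the value $\alpha(i)$ if $i\in I_a$, and zero otherwise. The distribution of the value at $i$ is

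$$\mu_i=\sum_\alpha\rho_a(\alpha)\,\delta_{(a,\alpha)i},$$

which by compatibility is the same for every $a$ with $i\in I_a$.

For each site choose a vector $g_i$ of independent random signs, indexed by the possible values. Define

$$u_i=g_i^T\mu_i,\qquad (v_\lambda)_i=g_i^T\delta_{\lambda i},\qquad f=u^TWu,$$

where $W$ is diagonal, with $+1$ at shared sites and $-1$ at private sites. The vector $u$ is linear in the variables of $\mathcal F$, so $f$ has rank at most $4s^3$. The instance can be written down in time $\exp(O(T^2\ln s))=2^{o(N)}$. In particular $\ln m\le N$ and $\ln L\le N$.

A single label has equally many shared and private sites, so it contributes nothing to $f$. A complete labeling uses each shared site three times and gives $f=s^3-3s^3$.

To control the effect of the random signs we need a one-sided restricted isometry estimate. Such estimates are well known [13]; we include a proof by Maurey's sampling method.

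**Lemma 2.** *Let $\omega_1,\dots,\omega_M$ be independent random vectors in $[-1,1]^L$, with $M\le L$ and $L$ large, and let $V(y)=\sum_i\mathbb E(\omega_i^Ty)^2$. With probability at least $1-1/L$, all $y\in\Re^L$ satisfy*

$$\sum_i(\omega_i^Ty)^2\le C\ln L\,\big(V(y)+\|y\|_1^2\ln^2L\big),$$

*where $C$ is an absolute constant.*

*Proof.* For each $\theta=2^{-j}\in[1/L,1]$ let $q=\lceil100\theta^{-2}\ln L\rceil$. Let $\mathcal N_\theta$ consist of all averages of $q$ vectors, each zero or a signed coordinate vector. For $y'\in\mathcal N_\theta$ let $Z(y')$ count the indices with $|\omega_i^Ty'|\ge\theta/2$. By (1), with probability at least $1-1/L$,

$$Z(y')\le2\,\mathbb EZ(y')+2q\ln(2L+1)$$

for all $\theta$ and $y'$. Fix such an outcome, and let $\|y\|_1=1$.

Sample $y'\in\mathcal N_\theta$ as an average of independent terms with mean $y$. For any fixed $\omega\in[-1,1]^L$, Hoeffding's inequality gives $\Pr(|\omega^T(y-y')|>\theta/4)\le2L^{-3}$. We can therefore choose $y'$ so that this event holds for none of the realized $\omega_i$, and for at most one index in expectation over a fresh sample of the $\omega_i$.

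For this choice $\mathbb EZ(y')\le16V(y)/\theta^2+1$. Consequently

$$\theta^2\,\#\{i:|\omega_i^Ty|\ge\theta\}\le\theta^2Z(y')=O(V(y)+\ln^2L).$$

Sum over the $O(\ln L)$ values of $\theta$. Terms with $|\omega_i^Ty|<2/L$ contribute at most $4/L$. □

**Lemma 3.** *Assume the conclusions of Lemma 1. With probability $1-o(1)$ over the signs,*

$$|v_\lambda^TWv_{\lambda'}|\le sN\quad\text{for all }\lambda,\lambda',\tag{3}$$

*and for every ordinary plane $a$ and every $y\in\Re^L$,*

$$\sum_{i\in I_a}\Big(\sum_\lambda y_\lambda(v_\lambda)_i\Big)^2\le CN\Big(\sum_{i\in I_a}\Big\|\sum_\lambda y_\lambda\delta_{\lambda i}\Big\|^2+N^2\|y\|_1^2\Big).\tag{4}$$

*Proof.* The product in (3) is zero if $\lambda=\lambda'$, and two different planes share at most $s$ sites. Two different labels of one plane agree at no more than $4Ts$ sites. The remaining sites contribute at most $2s^2$ independent signs, whose sum exceeds $4s\sqrt{\ln L}$ in magnitude with probability at most $2L^{-4}$. This proves (3). For (4), apply Lemma 2 on each plane with $\omega_i=((v_\lambda)_i)_\lambda$. □

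## 4 Optimality of the exponent

We assume from now on the conclusions of Lemmas 1 and 3. We will show that every feasible $u$ consists of a multiple of the true solution, single labels of small total weight, and a short remainder. The first two steps use conditioning, as in the rounding of hierarchies [3]. Sums over planes are over ordinary planes.

**Lemma 4.** *In any system of level 3, and for each direction,*

$$\sum_{b\text{ in that direction}}\ \sum_{\beta\text{ not true}}\rho_b(\beta)^2<20T.$$

*Proof.* Take two independent copies of each local distribution, and let $D_a=Y_a-Y_a'$. If $D_c=0$ then $D_a|c=0$. By Lemma 1, for any plane $a$, including a test plane,

$$\sum_c\Pr(D_c=0,\ D_a\ne0)\le2T,\tag{5}$$

where $c$ ranges over one direction other than that of $a$.

Suppose the lemma fails for the direction of the planes $b$, and let $c$ range over another direction. By (5),

$$\sum_{b,\beta}\rho_b(\beta)^2\sum_c\Pr(D_c\ne0\mid Y_b=Y_b'=\beta)\le2Ts.$$

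Hence, for some $b$ and some label $\beta$ of positive probability that is not true, the inner sum is at most $s/10$.

Condition on $Y_b=\beta$ and apply (5) in the resulting system of level 2. This gives $\Pr(D_a\ne0)\le1/10+\eta$ for every plane outside the direction of the planes $c$. A second application gives $\Pr(D_a\ne0)\le1/10+2\eta<1/2$ for every plane.

Each plane therefore has a label of conditional probability greater than $1/2$. Any two of these labels occur together with positive probability, so they are compatible. It follows that $Y^*$ exists and that $\beta$ is true, a contradiction. □

Now fix a point of $\mathcal F$. Call a label $\alpha$ of an ordinary plane $a$ *heavy* if it is not true and $\rho_a(\alpha)\ge s^{-2}$. Call it *light* if it is neither true nor heavy. Let $h_a$ be the probability that $Y_a$ is heavy.

**Lemma 5.** $\sum_ah_a\le120T$.

*Proof.* Let $a$ range over one direction. Choose three ordinary planes independently and uniformly from another direction, and let $\zeta$ record these planes and their labels. Conditioning on $\zeta$ leaves a system of level 3.

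For a heavy label $\alpha$ of $a$, let $E$ be the event that $\zeta$ is compatible with $\alpha$. On this event $(Y_a-\alpha)|b=0$ for all three chosen planes $b$. By Lemma 1,

$$\Pr(E)\le\rho_a(\alpha)+\eta^3\le2\rho_a(\alpha).$$

Since $\rho_a(\alpha\mid\zeta)$ vanishes off $E$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,[\rho_a(\alpha\mid\zeta)^2]\ge\rho_a(\alpha)^2/\Pr(E)\ge\rho_a(\alpha)/2.$$

Sum over $a$ and heavy $\alpha$, and apply Lemma 4 to each conditioned system. The total for one direction is at most $40T$. □

Let $\delta_i^*$ be the coordinate vector of the true value at site $i$, with $\delta_i^*=0$ if $\varphi$ is unsatisfiable.

**Lemma 6.** *There are $t\in[0,1]$ and $z\in\Re^L$ with $\|z\|_1\le132T$ such that the vectors*

$$r_i=\mu_i-t\delta_i^*-\sum_\lambda z_\lambda\delta_{\lambda i}$$

*satisfy $\sum_i\|r_i\|^2=O(T^3s)$.*

*Proof.* Let $t_S$ be the probability that all planes in $S$ have true labels. Put $t=\min_at_a$, over ordinary planes, and $d_a=t_a-t$. If $\alpha$ is not true, Lemma 1 applied to its difference from the true label gives

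$$\sum_b\Pr(Y_a=\alpha,\ Y_b\text{ true})\le2T\rho_a(\alpha),\tag{6}$$

where $b$ ranges over one other direction. (This is trivial if no label is true.) Thus for a uniformly random $b$ in that direction,

$$\Pr(Y_b\text{ true},\ Y_a\text{ not true})\le\eta.\tag{7}$$

Using (7) at most twice, starting from a plane that attains $t$, shows that the average of $t_b$ in each direction is at most $t+2\eta$. Hence $\sum_ad_a\le12T$.

Next let $(a,b,c)$ be a shared site, and choose $a',b'$ uniformly in the directions of $a,b$. The label of $a'$ is true with probability at least $t$. Use (7) to pass from $a'$ to $b$, $c$ and $b'$, and from $b'$ to $a$. Only five planes are involved, so $t_{abc}\ge t-4\eta$. For each pair of the three planes we therefore have

$$t-4\eta\le t_{abc}\le t_{ab}\le t+\sqrt{d_ad_b}.\tag{8}$$

Set $z_{(a,\alpha)}$ equal to $\rho_a(\alpha)$ for heavy labels, $d_a$ for true labels, and $0$ for light labels. Then $\|z\|_1\le132T$. At a private site, $r_i$ is the light part of $\rho_a$, so $\|r_i\|^2\le s^{-2}$. The private sites contribute at most $3s$.

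At a shared site $i=(a,b,c)$, let $\delta$ be the coordinate vector of the random value, and let $H$ count the labels among $Y_a,Y_b,Y_c$ that are not light. Then $r_i=\mathbb E[(1-H)\delta]+2t\delta_i^*=r_i'-r_i''$, where

$$r_i'=\mathbb E[1_{\{H=0\}}\delta],\qquad r_i''=\mathbb E[(H-1)_+\delta]-2t\delta_i^*.$$

The quantity $\|r_i'\|^2$ is the probability that two independent copies have only light labels and the same value at $i$. The probability that some plane has the same light label in both copies is at most $3s^{-2}$. Otherwise $D_a,D_b,D_c$ are all nonzero and vanish at $i$. Of the three forms $D_a|b$, $D_b|c$ and $D_c|a$, two are both zero or both nonzero. By compatibility these two belong to a common plane, so $i$ is an exceptional zero for that plane. Lemma 1 now gives

$$\sum_i\|r_i'\|^2\le3s+3s\cdot8T^3.$$

For the other term,

$$\|r_i''\|\le2|t_{abc}-t|+2\Pr(H\ge2,\text{ not all three labels true}).$$

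The last event requires a pair of planes, say $a,b$, in one of three situations:

- both labels are heavy, which has probability at most $\sqrt{h_ah_b}$;
- $Y_a$ is heavy and $Y_b$ is true, with probability denoted $q_{ab}$;
- both are true and the third is not, which by (8) has probability at most $\sqrt{d_ad_b}+4\eta$.

By (6), $\sum_{a,b}q_{ab}^2\le\sum_{a,b}q_{ab}\le4T\sum_ah_a$. Each pair of planes of different directions lies in $s$ shared sites. Using (8) for $|t_{abc}-t|$, we obtain

$$\sum_i\|r_i''\|^2=O\Big(s\big(\textstyle\sum_a h_a\big)^2+sT\sum_a h_a+s\big(\sum_a d_a\big)^2+s^3\eta^2\Big)=O(T^2s).\qquad\square$$

**Theorem 2.** *With probability $1-o(1)$ the instance of Section 3 has the following properties. If $\varphi$ is unsatisfiable, then $|f|\le sN^4$ on $\mathcal F$. If $\varphi$ is satisfiable, then $f\le sN^4$ on $\mathcal F$ and $z^*\le-2s^3$.*

*Proof.* Let $u_i^*=g_i^T\delta_i^*$. If $\varphi$ is satisfiable, the true labels give a point of $\mathcal F$ with $u=u^*$. Here $\|u^*\|=2s^{3/2}$ and $u^{*T}Wu^*=-2s^3$.

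At an arbitrary point of $\mathcal F$, Lemma 6 gives

$$u=tu^*+v+w,\qquad v=\sum_\lambda z_\lambda v_\lambda,\qquad w_i=g_i^Tr_i.$$

For $i\in I_a$ we can write $r_i=\sum_\lambda y_\lambda\delta_{\lambda i}$, where $y$ depends only on $a$ and $\|y\|_1\le2+132T$. Summing (4) over the $3s$ planes gives

$$\|w\|^2=O(NT^3s+N^3T^2s)=o(sN^4).$$

On $I_a$, the vector $u$ is a convex combination of the vectors $v_{(a,\alpha)}$. Hence (3) implies $|v_\lambda^TWu|\le sN$ for every $\lambda$, and

$$\begin{aligned}f&=(u-v)^TW(u-v)+2v^TWu-v^TWv\\&=(tu^*+w)^TW(tu^*+w)+O(T^2sN).\end{aligned}$$

If $\varphi$ is unsatisfiable then $u^*=0$, and the first term has magnitude at most $\|w\|^2$. Otherwise the first term is at most

$$-2t^2s^3+4ts^{3/2}\|w\|+\|w\|^2\le3\|w\|^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.** *Assume rETH. Let $0<\epsilon<2/3$ and $C\ge1$ be constants, and let $R=Ck^{2/3-\epsilon}(\ln m)^C$. No randomized polynomial-time algorithm returns an $R$-bound with probability at least $2/3$ on every rational instance of* QP. *The same holds for $R$-solutions.*

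*Proof.* Choose $K\ge3$ with $3\epsilon K>C+5$. For the instance of Section 3 we then have $R\le s^2/N^5$. Both guarantees weaken as $R$ grows, so we may take $R=s^2/N^5$. If $\mathcal F$ is empty, which linear programming detects, then $\varphi$ is unsatisfiable. Otherwise we use Theorem 2.

Let $z$ be an $R$-bound. If $\varphi$ is satisfiable, then $z\le-2s^3$. If not, then

$$z\ge-sN^4-2RsN^4>-2s^3.$$

Let $x$ be an $R$-solution. If $\varphi$ is unsatisfiable, then $f(x)\ge-sN^4$. If it is satisfiable, then

$$f(x)\le(1-1/R)\max_{\mathcal F}f+z^*/R\le sN^4-2sN^5<-sN^4.$$

Either algorithm would therefore decide satisfiability with probability $2/3-o(1)$ in time $2^{o(N)}$, contradicting rETH. □

Note that the dimension of these instances is superpolynomial in their rank. Theorem 3 thus determines the exponent in $k$, but gives no lower bound that is polynomial in $n$.

## 5 An example with few constraints

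In this section we show that DNN itself has exponent $2/3$ in the dimension. The notation is independent of Sections 3 and 4. Let $s$ be a large integer, $N=s^3$ and $\ell=1000N$. We write $\alpha\lesssim\beta$ if $\alpha\le(\ln s)^C\beta$ for an absolute constant $C$. A vector is *flat* if it equals $y+y'$ with $\|y\|_\infty\lesssim s^{-1/2}$ and $\|y'\|\lesssim s^{1/2}$.

Let $A_1,A_2$ be independent random $\ell\times N$ matrices whose columns are divided into $s$ groups of size $s^2$. Independently in each row and group, one uniformly chosen entry is $\pm s^{-1/2}$, with a random sign, and the others are zero. The rows are unit vectors. Let $n_{hi}(S)$ count the nonzeros of row $i$ of $A_h$ in the column set $S$. Let $G$ be a $2N\times s^2$ matrix of independent random entries $\pm1/s$, and put $\theta=2+\ln\ell$.

Parts 4 and 5 of the next lemma are in the spirit of Kashin's theorem on sections of the $\ell_1$ ball [9].

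**Lemma 7.** *For large $s$, the matrices can be chosen so that the following hold for $h=1,2$.*

1. *$\|A_h\|\lesssim1$, and each column of $A_h$ has $O(s)$ nonzeros.*
2. *The entries of $A_1^TA_2$, and the off-diagonal entries of $A_hA_h^T$, $A_h^TA_h$ and $GG^T$, have magnitude $\lesssim s^{-1}$. The entries of $A_h^T(A_{3-h}A_{3-h}^T-I)$ have magnitude $\lesssim s^{-3/2}$.*
3. *For any sets $S,S'$ of $s$ columns, $\sum_i(n_{hi}(S)-\theta)_+\lesssim s$, and the number of $i$ with $n_{1i}(S)n_{2i}(S')>0$ is $\lesssim s$.*
4. *If $\|A_1z_1+A_2z_2\|_1\le s^2$, then $(z_1,z_2)=y+y'$ with $\|y\|_1\le s^{3/2}$ and $\|y'\|\le s^{1/2}$.*
5. *If $Gt\ge-s^{-1/2}e$, then $\|t\|\le8s^{1/2}$ and $Gt$ is flat.*

*Proof.* We show that part 4 has probability at least $1/2$, and the others have probability $1-o(1)$.

Part 1 follows from (1) and the matrix Chernoff inequality [15], since $A_h^TA_h$ is a sum of independent rank-one projections and has mean $1000I$.

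For part 2, the overlap of two distinct rows, or of two distinct columns, is binomial with mean $O(1/s)$. All these overlaps are $O(\ln s)$ by (1). Hoeffding's inequality handles $GG^T$. Now fix $A_2$, and let $o_{li}$ be the overlap of its rows $l$ and $i$, so that $\sum_lo_{li}=O(s^2)$. Entry $(j,i)$ of $A_1^T(A_2A_2^T-I)$ has magnitude at most

$$s^{-3/2}\sum_{l\ne i}o_{li}\,1_{\{(A_1)_{lj}\ne0\}}.$$

This sum has mean $O(1)$ and independent terms of size $O(\ln s)$, so (1) applies after scaling. The other product is symmetric.

For part 3, $\mathbb E\exp(n_{hi}(S))\le\exp(2)$, so $\mathbb E\exp((n_{hi}(S)-\theta)_+)\le1+1/\ell$. The first sum therefore exceeds $3s\ln N$ with probability at most $3N^{-3s}$. The second quantity is binomial with mean at most $1000s$. Use (1) and a union bound over the at most $N^{2s}$ pairs of sets.

For parts 4 and 5 we use symmetrization and contraction [10]. If the $a_i$ are independent symmetric random vectors, $\mathcal K$ is bounded, and $\psi$ is 1-Lipschitz with $\psi(0)=0$, then

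$$\mathbb E\sup_{z\in\mathcal K}\sum_i\big(\mathbb E\psi(a_i^Tz)-\psi(a_i^Tz)\big)\le2\,\mathbb E\sup_{z\in\mathcal K}\sum_ia_i^Tz.\tag{9}$$

Let $A=[A_1\ A_2]$, and let $\mathcal K$ be the convex hull of the $\ell_1$ ball of radius $s^{3/2}$ and the Euclidean ball of radius $s^{1/2}$. For $z$ on its boundary there is $g$ with

$$g^Tz=1,\qquad\|g\|_\infty\le s^{-3/2},\qquad\|g\|\le s^{-1/2},\qquad g_jz_j\ge0.$$

For a random row $a$, split $s^2a^Tg=\sum_\gamma\xi_\gamma$ and $a^Tz=\sum_\gamma\zeta_\gamma$ according to the groups. Then $|\xi_\gamma|\le1$, $\sum_\gamma\mathbb E\xi_\gamma^2\le1$ and $\xi_\gamma\zeta_\gamma\ge0$. By independence and symmetry,

$$\begin{aligned}\mathbb E|a^Tz|&\ge\mathbb E\Big[a^Tz\,\sin\sum_\gamma\xi_\gamma\Big]=\sum_\gamma\mathbb E[\zeta_\gamma\sin\xi_\gamma]\ \mathbb E\cos\sum_{\gamma'\ne\gamma}\xi_{\gamma'}\\&\ge\frac{\sin1}2\sum_\gamma\mathbb E[\zeta_\gamma\xi_\gamma]=\frac{\sin1}{2s}.\end{aligned}$$

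Thus $\mathbb E\|Az\|_1\ge420s^2$. Since $\mathbb E\|A^Te\|\le\sqrt{2\ell}$ and $\mathbb E\|A^Te\|_\infty\lesssim1$, the right side of (9) is at most $90s^2$. Take $\psi=|\cdot|$. By Markov's inequality, with probability at least $1/2$ we have $\|Az\|_1>s^2$ on the whole boundary of $\mathcal K$. This gives part 4.

For a unit vector $t$, Khintchine's inequality gives $\mathbb E\sum_j(-(Gt)_j)_+\ge s^2/2$. On the unit ball, the right side of (9) for the rows of $G$ is $O(s^{3/2})$. So with probability $1-o(1)$, $\sum_j(-(Gt)_j)_+\ge s^2\|t\|/4$ for all $t$, which gives the bound on $\|t\|$.

By Hoeffding's inequality and a union bound over nets and row sets, every submatrix of $s^2$ rows of $G$ has norm $O(\sqrt{\ln s})$. The $s^2$ entries of $Gt$ of largest magnitude then have norm $\lesssim s^{1/2}$, and each remaining entry has magnitude $\lesssim s^{-1/2}$. □

Our variables are $x=(u_1,u_2,\tau,t)\in\Re^N\times\Re^N\times\Re^\ell\times\Re^{s^2}$. Write $u=(u_1,u_2)$ and

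$$y=A_1u_1+2A_2u_2,\qquad d=A_1u_1-A_2u_2,\qquad r_h=u_h-A_h^TA_{3-h}u_{3-h},$$

with $r=(r_1,r_2)$. Let $\kappa$ be a sufficiently large fixed power of $\ln s$, and let $\mathcal F$ be defined by

$$\begin{gathered}|y|\le\kappa s^{-1}e+\tau,\qquad e^T\tau\le\kappa s^2,\qquad|r|\le\kappa s^{-1/2}e+Gt,\\|d|\le\kappa e,\qquad|u|\le\kappa s^{1/2}e.\end{gathered}$$

This set is bounded by part 5 of Lemma 7. It has dimension $n=2N+\ell+s^2$ and $4\ell+8N+1\le4n$ constraints. The objective is $f=\|u_2\|^2-\|u_1\|^2$.

**Lemma 8.** $z_{\rm DNN}\le-s^3$.

*Proof.* Take $x=0$ and the block diagonal matrix

$$X={\rm Diag}(2I,I,\Sigma,\kappa I),\qquad\Sigma=2|A_1||A_1|^T+4|A_2||A_2|^T.$$

Then $X\succeq0$, and the objective value is $-N$. For linear expressions $Px$ and $P'x$, write $[Px,P'x]=PXP'^T$. We have

$$\begin{aligned}
[u_h,y]&=2A_h^T,&[d,y]&=2(A_1A_1^T-A_2A_2^T),\\
[r_1,y]&=-2A_1^T(A_2A_2^T-I),&[r_1,d]&=3A_1^T+A_1^T(A_2A_2^T-I),\\
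[r_1,r_2]&=-3A_1^TA_2,&[r_1,r_1]&=2I+A_1^TA_1+A_1^T(A_2A_2^T-I)A_1.
\end{aligned}$$

The formulas for $r_2$ have the indices exchanged and differ only in constant coefficients.

Assign the scales $s^{-1},s^{-1/2},1,s^{1/2}$ to the components of $y,r,d,u$, respectively. By parts 1 and 2 of Lemma 7, the bracket of two components has magnitude $\lesssim$ the product of their scales, with two exceptions: two components of $y$, and a component of $r$ with itself. Here we use that $[d,y]$ has zero diagonal, that the columns of $A_h$ have $\ell_1$ norm $O(s^{1/2})$, and that all these brackets are $\lesssim1$.

The constant term of each corresponding constraint is $\kappa$ times its scale. It remains to check the RLT constraints in which both factors contain $\tau$, or both contain $t$; these include the two exceptions.

The former hold because $\Sigma\ge|[y,y]|$ entrywise and the row sums of $\Sigma$ are $O(s)\le\kappa^2s$. For the latter, $[Gt,Gt]=\kappa GG^T$. Its diagonal entries $\kappa$ dominate those of $[r,r]$. The off-diagonal entries of $\kappa GG^T\pm[r,r]$ have magnitude at most $\kappa^2/s$. □

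**Lemma 9.** $|f|\lesssim s$ *on* $\mathcal F$.

*Proof.* We use the following fact. If $q+b=p+b'$, then $\|p\|^2\le\|b-b'\|^2+2\|q\|_\infty\|p\|_1$. Consequently

$$\|b\|,\|b'\|\lesssim s^{1/2}\ \text{ and }\ \|q\|_\infty\|p\|_1\lesssim s\quad\Longrightarrow\quad\|q+b\|\lesssim s^{1/2}.\tag{10}$$

On $\mathcal F$ we have $\|y\|_1\lesssim s^2$. Part 4 of Lemma 7 and the bounds on $u$ give $u_h=p_h+b_h$, where for some $1\le\rho\lesssim1$,

$$\|b_h\|\lesssim s^{1/2},\qquad\|p_h\|_1\le\rho s^{3/2},\qquad\|p_h\|_\infty\le\rho s^{1/2}.$$

Thus $p_h$ is a convex combination of vectors with exactly $s$ nonzero entries, each $\pm\rho s^{1/2}$. For such a vector $p$ with support $S$, $|(A_hp)_i|\le\rho\,n_{hi}(S)$.

Write $A_hp_h=c_h+w_h$, where $c_h$ is obtained by clipping each entry to $[-\rho\theta,\rho\theta]$. Convexity and part 3 of Lemma 7 give $\|w_h\|_1\lesssim s$. For any set $S$ of $s$ columns, they also give $\sum_{i:\,n_{1i}(S)>0}|(A_2p_2)_i|\lesssim s$. Hence

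$$\sum_{j\in S}|(A_1^Tc_2)_j|\le s^{-1/2}\Big(\theta\sum_{i:\,n_{1i}(S)>0}|(A_2p_2)_i|+\rho\theta\sum_i(n_{1i}(S)-\theta)_+\Big)\lesssim s^{1/2}.$$

Taking $S$ to index the $s$ entries of largest magnitude shows that $A_1^Tc_2$ is flat. By part 5 of Lemma 7, $Gt$ is flat, and so is $r$. Therefore

$$u_1-A_1^Tw_2=r_1+A_1^Tc_2+A_1^TA_2b_2$$

is flat. The same vector equals $(p_1-A_1^Tw_2)+b_1$, and $\|p_1-A_1^Tw_2\|_1\lesssim s^{3/2}$. By (10), its norm is $\lesssim s^{1/2}$. Symmetrically, $\|u_2-A_2^Tw_1\|\lesssim s^{1/2}$.

Applying (10) to

$$w_1-w_2=(d-c_1+c_2)+(A_2b_2-A_1b_1)$$

gives $\|w_1-w_2\|\lesssim s^{1/2}$. With $w=w_2$ we can thus write $u_h=A_h^Tw+g_h$, where $\|g_h\|\lesssim s^{1/2}$ for both $h$. Finally,

$$f=\|g_2\|^2-\|g_1\|^2-2w^Td+w^T(A_1A_1^T-A_2A_2^T)w.$$

Each term has magnitude $\lesssim s$, because $\|w\|_1\lesssim s$, $\|d\|_\infty\lesssim1$, and the last matrix has entries of magnitude $\lesssim1/s$. □

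**Theorem 4.** *There is an absolute constant $C$ such that, for all sufficiently large $n$, some instance of* QP *in $\Re^n$ with at most $4n$ constraints has*

$$z^*-z_{\rm DNN}\ge\frac{n^{2/3}}{(\ln n)^C}\,\Delta>0.$$

*Proof.* Take the largest $s$ with $1002s^3+s^2\le n$, and add unused variables in $[-1,1]$ to reach dimension $n$. Lemmas 8 and 9 give $z^*-z_{\rm DNN}\ge s^3/2$ and $\Delta\lesssim s$. The origin is interior to $\mathcal F$, so $\Delta>0$. □

Theorems 1 and 4 determine the worst-case error of DNN, up to logarithmic factors, for polytopes with polynomially many constraints. Whether another polynomial-time method achieves a smaller exponent in the dimension is not settled here. By Theorem 3, under rETH, such a method cannot improve the exponent in the rank.

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. IEEE Conf. on Computational Complexity*, 2014.

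[2] K.M. Anstreicher. On convex relaxations for quadratically constrained quadratic programming. *Math. Prog.*, 136:233–251, 2012.

[3] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. IEEE FOCS*, 2011.

[4] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Prog.*, 69:429–441, 1995.

[5] E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures Algorithms*, 28:387–402, 2006.

[6] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.*, 74:386–393, 2008.

[7] M. Fu, Z.-Q. Luo, and Y. Ye. Approximation algorithms for quadratic programming. *J. Comb. Optim.*, 2:29–50, 1998.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63:512–530, 2001.

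[9] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Prog.*, 86:463–473, 1999.

[12] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods and Software*, 9:141–160, 1998.

[13] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61:1025–1045, 2008.

[14] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

[15] J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

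[16] S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Prog.*, 57:279–311, 1992.

[17] E.A. Yıldırım. An alternative perspective on copositive and convex relaxations of nonconvex quadratic programs. arXiv:2006.00301, 2020.
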